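\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{oss}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\law}{\stackrel{\mathrm{law}}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Universal laws for the Gamma and free Poisson\\ approximation of homogeneous sums}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

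\begin{abstract}
We prove that every centered law with unit variance and at least three points in its support is universal for the Gamma approximation. Suppose that homogeneous sums of a fixed degree $d\geq2$, in independent variables with such a law, converge to a centered Gamma variable, or to a finite positive combination of independent ones. Then their influences vanish, and every other centered law with unit variance gives the same limit. No moment beyond the second is needed. Two-point laws are covered when $d=2$, when $d$ is odd, or when the kernels tend to zero uniformly.

For $d=2$ we determine all the limits for which every input law is universal. In the free setting, for even degrees and mirror symmetric kernels, every compactly supported centered law with unit variance is universal for the free Poisson law of parameter one. The Gamma and free Poisson results also hold for vectors.
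\end{abstract}

\textbf{Keywords}: Free Poisson law; Gamma approximation; Homogeneous sums; Influences; Small ball probabilities; Universality.

\textbf{AMS subject classifications}: 60F05; 60E15; 46L54

\tableofcontents

\section{Introduction}

A limit theorem for random polynomials is called universal when its conclusion survives a change in the law of the underlying variables. This paper shows that, for the basic non-central limits, universality requires almost no hypothesis on the law one starts from.

Call a random variable \emph{standardized} if it is centered and has unit variance. Given independent copies $\X=\{X_i\}_i$ of a standardized variable $X$ and an integer $d\geq2$, consider the homogeneous sums
$$Q_N(\X)=\sum_{i_1<\dots<i_d}f_N(i_1,\dots,i_d)X_{i_1}\cdots X_{i_d}.$$
We say that $X$ is \emph{universal for a law $\mu$ at the order $d$} if, for every sequence of kernels, $Q_N(\X)\law\mu$ implies $Q_N(\Y)\law\mu$ for every standardized $Y$. The same definition applies to freely independent variables.

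Nourdin, Peccati and Reinert \cite{NPR} proved that the Gaussian law is universal for normal and chi-square limits, using the invariance principle of \cite{MOO,Rotar}. Deya and Nourdin \cite{DN} proved the semicircular analogue and asked which laws are universal. Simone \cite{Simone} extended the question to non-central limits and to vectors, and pointed out that the Gaussian was then the only law known to be universal for the Gamma limit. The next statement collects results from \cite{NPR,Simone} and from the subsequent work of Nourdin, Peccati, Poly and Simone (see \cite[Remark 2.5]{NPPS2} and \cite{NPPS1,Thesis}).

\begin{teo}\label{known}
Let $d$ be even and let the kernels be fully symmetric.
\begin{itemize}
\item[A] A standardized $X$ is universal for the Gamma approximation if it is Gaussian or, more generally, if $\E X^3=0$, $\E X^4\geq3$ and $\E|X|^{4+\eps}<\infty$ for some $\eps>0$.
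\item[B] A standardized non-commutative variable $X$ is universal for the free Poisson approximation if it is a Chebyshev polynomial $U_h(s)$ of a standard semicircular element or, more generally, if its fourth moment is at least $2$.
\end{itemize}
\end{teo}

These results rest on fourth moment theorems, which explains the conditions on the kurtosis. Hermite polynomials of a Gaussian variable are discussed in \cite{Simone}, and the Poisson setting in \cite{FT,MZ}. The non-central de Jong theorem of \cite{DP} allows general inputs, but assumes that the influences are small. We consider three questions.
\begin{enumerate}
\item Which laws are universal for the Gamma limit?
\item For which limits is \emph{every} law universal?
\item Which laws are universal for the free Poisson limit considered in \cite{Simone}?
\end{enumerate}

For the normal limit, even laws without atoms can fail to be universal. Indeed, if $G$ is standard Gaussian then $\log|G|$ is infinitely divisible (see \cite{Pinelis}). For each $d$ there is therefore a symmetric standardized $X$ without atoms such that the single monomial $X_1\cdots X_d$ is exactly Gaussian. The Gamma limit turns out to be much more rigid.

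\begin{itemize}
\item[-] Every standardized law with at least three points in its support is universal, at every order $d\geq2$, for the centered Gamma laws and their finite positive combinations, and for vectors with such components (Theorems \ref{main} and \ref{vector}). Two-point laws are covered if $d=2$, if $d$ is odd, or if the kernels tend to zero uniformly. We do not settle the remaining two-point case.
\item[-] Among the nondegenerate limits of homogeneous sums of degree two, those for which every standardized law is universal are exactly the laws of $\pm\sum_j\alpha_j(G_j^2-1)$, with $\alpha_j\geq0$ and $G_j$ independent standard Gaussians (Theorem \ref{quadratic}). The Rosenblatt law is an example.
\item[-] In the free setting, at every even order, every compactly supported standardized law is universal for vectors whose components are centered free Poisson of parameter one (Theorem \ref{free}). Mirror symmetry of the kernels is enough.
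\end{itemize}

The classical results use the two ends of the Gamma distribution in place of its moments. A limit of homogeneous sums is a polynomial in the influential variables and in auxiliary Gaussian ones; this description comes from Herry, Malicet and Poly \cite{HMP} (see also \cite{Assaad}, and \cite{BDMM} for quadratic forms on graphs). Our main new tool is Theorem \ref{edge}. For bounded inputs with at least three support points, it shows that the mass of the Gamma law near its \emph{lower} endpoint forces the part made only of influential variables to have a very light \emph{upper} tail. The exponential tail must then come from Gaussian squares, and these exhaust the variance. The free result is much simpler and follows from an identity for the third moment.

The longer proofs are postponed to Section 4, and the results quoted from the literature are stated in the Appendix.

\section{Preliminaries}

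\subsection{Homogeneous sums and Gamma laws}

Write $[n]=\{1,\dots,n\}$ and $X_S=\prod_{i\in S}X_i$ for finite $S\subset\mathbb N$, with $X_\emptyset=1$. Outside Section \ref{freesec}, a \emph{kernel} of degree $d$ is a finitely supported real function $f$ on the $d$-element subsets of $\mathbb N$, and $Q_N(\X)=\sum_Sf_N(S)X_S$. We set
$$\|f\|^2=\sum_Sf(S)^2,\qquad \|f\|_\infty=\max_S|f(S)|,\qquad \Inf_i(f)=\sum_{S\ni i}f(S)^2,\qquad \tau_N=\max_i\Inf_i(f_N).$$

For $\nu>0$, let $F(\nu)=2\Gamma_{\nu/2}-\nu$, where $\Gamma_{\nu/2}$ is a Gamma variable of shape $\nu/2$ and rate one. For integer $\nu$ this is a centered chi-square variable.

\begin{defi}
A \emph{Gamma sum} is a nonempty, finite or infinite, sum of independent variables
\begin{equation}\label{gammasum}
F=\sum_j\lambda_jF_j(\nu_j),\qquad \lambda_1>\lambda_2>\dots>0,\quad \nu_j>0,\quad \sum_j\lambda_j^2\nu_j<\infty .
\end{equation}
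\end{defi}

Put $\psi(t)=e^{-t}(1-2t)^{-1/2}\geq1$ for $t<1/2$. We use three elementary facts.
\begin{itemize}
\item[(G1)] $\E e^{tF}=\prod_j\psi(\lambda_jt)^{\nu_j}<\infty$ for all $t<1/(2\lambda_1)$. As $t\uparrow1/(2\lambda_1)$, this is of exact order $(1-2\lambda_1t)^{-\nu_1/2}$.
\item[(G2)] $\log\E e^{-tF}=o(t^2)$ as $t\to+\infty$. This follows by dominated convergence from $\log\psi(-t)\leq\min(t,t^2)$, $t\geq0$.
\item[(G3)] If the sum is finite, let $\ell=\sum_j\lambda_j\nu_j$ and $\alpha=\sum_j\nu_j/2$. Then $F+\ell\geq0$, and there is $c>0$ such that $\Prob(F+\ell\leq\delta)\geq c\,\delta^\alpha$ for $0<\delta\leq1$.
\end{itemize}

\subsection{Limits of homogeneous sums}

A \emph{weighted Gaussian family} is a countable family $\G=\{G_a\}_a$ of independent standard Gaussian variables, each carrying a weight $w_a\in[d]$. For a finitely supported multi-index $\n=(n_a)_a$, let $H_\n(\G)=\prod_aH_{n_a}(G_a)$, where $H_k$ is the $k$-th monic Hermite polynomial, and let $w(\n)=\sum_an_aw_a$. Denote by $\W_k$ the closed span in $L^2$ of the $H_\n(\G)$ with $w(\n)=k$. Thus $\W_0=\mathbb R$, and the elements of $\W_k$ are centered for $k\geq1$.

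\begin{defi}
A \emph{mixed sum} of degree $d$ is a random variable
\begin{equation}\label{mixed}
P=\sum_{|S|\leq d}W_SX_S,\qquad W_S\in\W_{d-|S|},\qquad\sum_S\E W_S^2<\infty,
\end{equation}
where $\G$ is independent of $\X$. For $|S|=d$ the coefficient $W_S$ is a constant, denoted by $b_S$. The \emph{discrete part} of $P$ is
$$B=\sum_{|S|=d}b_SX_S=\E[P\mid\X].$$
\end{defi}

The next proposition is a variant of \cite[Theorem 1.1]{HMP}, with the weights of \cite{Assaad}. We prove it in Section \ref{aux}, because we need it under a second moment assumption and with control of the influences.

\begin{prop}\label{repr}
Let $X$ be standardized and let $\sup_N\|f_N\|<\infty$. Along a subsequence, $Q_N(\X)$ converges in law to a mixed sum $P$ of degree $d$, and along this subsequence
$$\|f_N\|^2\to\E P^2,\qquad\tau_N\to\sum_{S\ni1}\E W_S^2,\qquad\sup_{|S|=d}|b_S|\leq\liminf_N\|f_N\|_\infty .$$
\end{prop}

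\begin{oss}\label{bounded}
If $Q_N(\X)$ converges in law, then $\|f_N\|$ is bounded. Otherwise $Q_N(\X)/\|f_N\|$ would tend to zero in probability along a subsequence, while Proposition \ref{repr} would give it a limit point of variance one.
\end{oss}

\section{Main results}

\subsection{Nonnegative polynomials near their minimum}

For a polynomial of degree $d$ in bounded independent variables, hypercontractivity bounds the $L^p$ norm by a multiple of $p^{d/2}$. The next theorem, proved in Section \ref{edgeproof}, gives a logarithmic bound when the polynomial is nonnegative and is small with polynomial probability.

\begin{teo}\label{edge}
Let $X$ be bounded and standardized, with at least three points in its support. Let
$$R=\sum_{|S|\leq d}W_SX_S,\qquad\sum_S\E W_S^2<\infty,$$
where the family $\{W_S\}$ is independent of $\X$, $\E W_S=0$ for $0<|S|<d$, and $W_S=b_S$ is deterministic for $|S|=d$. Assume that, for some $c,\alpha>0$,
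\begin{equation}\label{smallball}
R\geq0\ \text{ a.s.}\qquad\text{and}\qquad\Prob(R\leq\delta)\geq c\,\delta^\alpha\quad(0<\delta\leq1).
\end{equation}
Then $B=\sum_{|S|=d}b_SX_S$ satisfies $\|B\|_p=\mathcal O\big((\log p)^d\big)$ as $p\to\infty$. In particular, $\E e^{t|B|}<\infty$ for every $t>0$.
\end{teo}

\begin{ex}\label{twopoint}
The third point in the support is needed here. Let $X$ be a Rademacher variable and $T=\sum_ii^{-3/4}(X_{2i-1}-X_{2i})$. Then $R=T^2$ has the required form with $d=2$. Since $T$ is the difference of two independent variables with the same law, $\Prob(|T|\leq u)\geq cu$ for $0<u\leq1$, so \eqref{smallball} holds. On the other hand, $T\geq2p^{1/4}$ with probability at least $4^{-p}/2$ for every integer $p\geq1$. Hence $\|R\|_p\geq\sqrt p/2$.
\end{ex}

\subsection{Convergence results}

The second ingredient is proved in Section \ref{rigidproof}.

\begin{prop}\label{rigid}
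Let $X$ be standardized, and let $P$ be a mixed sum of degree $d\geq2$ with the law of the Gamma sum \eqref{gammasum}. Assume that its discrete part satisfies
\begin{equation}\label{light}
\E e^{t|B|}<\infty\quad\text{for every }t>0.
\end{equation}
Then $W_S=0$ for all $S\neq\emptyset$, the degree $d$ is even, and every $\nu_j$ is an integer.
\end{prop}

We can now show that convergence to a Gamma sum forces the influences to vanish.

\begin{teo}\label{main}
Let $X$ be standardized and $d\geq2$. Suppose that $Q_N(\X)\law F$, where $F$ is the Gamma sum \eqref{gammasum}, and that one of the following conditions holds:
\begin{itemize}
\item[(a)] the sum $F$ is finite and the support of $X$ has at least three points;
\item[(b)] $d=2$;
\item[(c)] $d$ is odd and $X$ is bounded;
\item[(d)] $\|f_N\|_\infty\to0$.
\end{itemize}
Then $\tau_N\to0$, the degree $d$ is even, and every $\nu_j$ is an integer. In particular, case (c) cannot occur.
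\end{teo}

\begin{proof}
By Remark \ref{bounded}, every subsequence has a further subsequence to which Proposition \ref{repr} applies. The resulting mixed sum $P$ has the law of $F$. It is enough to prove \eqref{light}, since Proposition \ref{rigid} then gives the last two assertions and shows that $\tau_N\to0$ along this subsequence. We shall use
\begin{equation}\label{monomial}
b_SX_S=\E[P\mid X_i,\ i\in S],\qquad|S|=d.
\end{equation}

(a) If $X$ is bounded, apply Theorem \ref{edge} to $R=P+\ell$, using (G3). Suppose that $X$ is unbounded. It takes both signs and $d\geq2$, so $X_S$ is unbounded above and below. But $b_SX_S\geq-\ell$ by \eqref{monomial}. Hence $B=0$.

(b) We may assume that $b=b_{\{i,j\}}\neq0$ for some $i\neq j$. Choose $c>0$ such that $\Prob(X\geq c)$ and $\Prob(X\leq-c)$ are both at least $c$. The convex function $\Lambda(u)=\E e^{uX}$ has its minimum at $0$. By \eqref{monomial} and Jensen's inequality, for $t>0$ and either sign,
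$$c\,\Lambda(\pm tc|b|)\leq\E e^{-tbX_iX_j}\leq\E e^{-tF}.$$
By (G2), $\log\Lambda(u)=o(u^2)$ as $|u|\to\infty$. Chernoff's bound then gives $\E e^{tX^2}<\infty$ for all $t$.

Let $B_n=\sum_{S\subset[n]}b_SX_S$. It is bounded in absolute value by a multiple of $\sum_{i\leq n}X_i^2$, so it has exponential moments of every order. By Theorem \ref{moments}(ii), $\|B-B_n\|_p\leq Cp\,\|B-B_n\|_2$ for $p\geq2$. For a given $t$, it follows that $\E e^{2t|B-B_n|}<\infty$ when $n$ is large. The Cauchy--Schwarz inequality yields \eqref{light}.

(c) Let $\rho=\|X\|_\infty^{-2}$. Take independent pairs $(X_i,X_i')$ with density $1-\rho xy\geq0$ with respect to the product of two copies of the law of $X$. Both coordinates have the law of $X$, and $\E[X_i'\mid X_i]=-\rho X_i$. Since $d$ is odd, $\E[B(\X')\mid\X]=-\rho^dB(\X)$. By Jensen's inequality, for all $t>0$,
$$\E e^{t\rho^dB}\leq\E e^{-tB}\leq\E e^{-tF}<\infty .$$

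(d) Here $B=0$ by Proposition \ref{repr}.
\end{proof}

\begin{oss}\label{blocks}
By (a) and (c), homogeneous sums of odd degree $d\geq3$ never converge to a finite Gamma sum, whatever the standardized input law.

Conversely, all Gamma sums with integer $\nu_j$ occur as limits in every even degree. Take disjoint sets $I_0,I_1,\dots\subset\mathbb N\setminus\{1\}$ of size $N$, and put
$$T_j=N^{-1/2}\sum_{i\in I_j}Y_i,\qquad V_j=T_j^2-N^{-1}\sum_{i\in I_j}Y_i^2 .$$
Each $V_j$ is a homogeneous sum of degree two with variance at most $2$. For every standardized $Y$, the pairs $(T_j,V_j)$ converge jointly to $(G_j,G_j^2-1)$, with $G_j$ independent standard Gaussians. This covers $d=2$. For larger even $d$, replace each $Y_i$ by a product of $d/2$ fresh variables.
\end{oss}

\subsection{Universality results}

\begin{teo}\label{vector}
For $j=1,\dots,n$, let $Q_N^{(j)}$ be homogeneous sums of degree $d_j\geq2$. Let $(F^{(1)},\dots,F^{(n)})$ be a random vector in which each component has, up to sign, the law of a finite Gamma sum. Let $X$ be standardized, with at least three points in its support. The following assertions are equivalent:
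\begin{itemize}
\item[(i)] $(Q_N^{(1)}(\X),\dots,Q_N^{(n)}(\X))\law(F^{(1)},\dots,F^{(n)})$;
\item[(ii)] $(Q_N^{(1)}(\Y),\dots,Q_N^{(n)}(\Y))\law(F^{(1)},\dots,F^{(n)})$ for every standardized $Y$.
\end{itemize}
The equivalence also holds for a two-point $X$, provided that $\|f_N^{(j)}\|_\infty\to0$ whenever $d_j$ is even and at least $4$.
\end{teo}

\begin{proof}
Assume (i). By Theorem \ref{main} and Remark \ref{bounded}, each component has vanishing maximal influence and bounded variance. Theorem \ref{invariance} gives (ii). The converse is trivial.
\end{proof}

\begin{ex}
Consider symmetric matrices of a fixed size, whose entries are homogeneous sums of a common degree $d\geq2$. Suppose that, for one standardized law with at least three support points, they converge to a centered Wishart matrix $M=\sum_{l=1}^\nu(\zeta_l\zeta_l^T-I)$, with $\zeta_l$ independent standard Gaussian vectors. The variable $u^TMu$ has the law of $|u|^2F(\nu)$, and finitely many such forms determine $M$. By Theorem \ref{vector}, the convergence holds for every standardized law.
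\end{ex}

In degree two, the second question of the Introduction has a complete answer.

\begin{teo}\label{quadratic}
Let $\mu\neq\delta_0$ be a limit in law of homogeneous sums of degree two, for some standardized input law. The following assertions are equivalent:
\begin{itemize}
\item[(i)] every standardized law is universal for $\mu$ at the order two;
\item[(ii)] $\mu$ is the law of $\sum_j\alpha_j(G_j^2-1)$, where $\sum_j\alpha_j^2<\infty$ and all nonzero $\alpha_j$ have the same sign.
\end{itemize}
\end{teo}

\begin{proof}
Under (ii), $\mu$ is the law of a Gamma sum up to sign. So (i) follows from Theorem \ref{main}(b) and Theorem \ref{invariance}.

Assume (i). Then $\mu$ is a limit of Gaussian homogeneous sums of degree two. By Lemma \ref{gauss} below, it is the law of an element of $\W_2$. After diagonalization, it is the law of $\sigma G_0+\sum_{j\geq1}\alpha_j(G_j^2-1)$.

Suppose that (ii) fails. We claim that $\mu$ is the law of
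\begin{equation}\label{split}
\beta X_1G_0+\sum_{j\geq0}\gamma_j(G_j^2-1),\qquad\beta\neq0,
\end{equation}
for some standardized $X_1$ independent of the $G_j$. If $\sigma\neq0$, take $X_1$ Rademacher, $\beta=\sigma$ and $\gamma_0=0$. Otherwise we may assume $\alpha_1>0>\alpha_2$. An orthogonal change of $(G_1,G_2)$ turns $\alpha_1(G_1^2-1)+\alpha_2(G_2^2-1)$ into
$$2\sqrt{-\alpha_1\alpha_2}\;G_1'G_2'+(\alpha_1+\alpha_2)\big((G_2')^2-1\big),$$
and we take $X_1=G_1'$.

With the notation of Remark \ref{blocks}, let $Q_N(\Y)=\beta Y_1T_0+\sum_{j\leq N}\gamma_jV_j$. For every standardized $Y$, it converges to \eqref{split} with $Y_1$ in place of $X_1$. This limit has law $\mu$ when $Y$ has the law of $X_1$. When $\E Y^4=\infty$ it has infinite fourth moment, so its law is not $\mu$. This contradicts (i).
\end{proof}

\subsection{The free Poisson approximation}\label{freesec}

We now adopt the setting of \cite{Simone}; see \cite{NS} for background. Random variables are self-adjoint elements of a tracial $W^*$-probability space $(\mathcal A,\varphi)$, and convergence in law means convergence of joint moments. A kernel is a function $f:[N]^d\to\mathbb R$ that vanishes when two arguments coincide, satisfies $\sum f^2=1$, and is mirror symmetric: $f(i_1,\dots,i_d)=f(i_d,\dots,i_1)$. We put
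$$Q(f;\X)=\sum_{i_1,\dots,i_d}f(i_1,\dots,i_d)X_{i_1}\cdots X_{i_d},$$
and $\Inf_i(f)$ is the sum of $f^2$ over the $d$-tuples containing $i$.

\begin{prop}\label{third}
Let $d$ be even and let the $X_i$ be freely independent and standardized. Then $\varphi(Q(f;\X)^3)$ lies in $[-1,1]$ and does not depend on the laws of the $X_i$. Moreover,
$$\max_i\Inf_i(f)\leq4\sqrt{1-\varphi\big(Q(f;\X)^3\big)^2}.$$
\end{prop}

\begin{proof}
Let $d=2m$. For $u,v\in[N]^m$ put $A(u,v)=f(u,v^*)$, where $v^*$ is $v$ reversed. The matrix $A$ is symmetric and $\operatorname{Tr}A^2=1$.

Expand the third moment by the free moment-cumulant formula. It is a sum over non-crossing partitions of three consecutive words of length $d$. A contributing partition has no singletons, and each block meets each word at most once. Two blocks of size three would cross, because each cyclic gap of one such block meets only two words. Since $3d$ is even, the number of these blocks is even, hence zero.

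Any two of the words are therefore joined by exactly $m$ pairs. The only non-crossing possibility pairs the second half of each word with the first half of the next, cyclically and in reverse order. Thus
$$\varphi\big(Q(f;\X)^3\big)=\sum_{u,v,w}f(u,v^*)f(v,w^*)f(w,u^*)=\operatorname{Tr}A^3 .$$

Let $\lambda$ be an eigenvalue of $A$ of largest modulus, with unit eigenvector $g$. Then $|\operatorname{Tr}A^3|\leq|\lambda|\leq1$. Write $A=\lambda gg^T+D$, so that $Dg=0$ and $\eps:=\|D\|_{HS}=\sqrt{1-\lambda^2}$. Let $\Pi$ be the coordinate projection onto the $m$-tuples containing $i$. Since $f$ vanishes on diagonals, $\Pi A\Pi=0$, and so $|\lambda|\,\|\Pi g\|^2=\|\Pi D\Pi\|_{HS}\leq\eps$. Consequently
$$\Inf_i(f)=2\|\Pi A\|_{HS}^2=2\lambda^2\|\Pi g\|^2+2\|\Pi D\|_{HS}^2\leq2\eps+2\eps^2\leq4\eps .$$
As $\eps^2\leq1-(\operatorname{Tr}A^3)^2$, the proof is complete.
\end{proof}

\begin{teo}\label{free}
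Let $d$ be even, and let $f_N^{(1)},\dots,f_N^{(n)}$ be kernels of degree $d$ as above. Let $z_1,\dots,z_n$ be standardized variables with $|\varphi(z_j^3)|=1$, for instance centered free Poisson variables of parameter one. If
$$\big(Q(f_N^{(1)};\X),\dots,Q(f_N^{(n)};\X)\big)\law(z_1,\dots,z_n)$$
for one sequence $\X$ of freely independent, identically distributed, standardized variables, then the same holds for every such sequence.
\end{teo}

\begin{proof}
By Proposition \ref{third}, the maximal influences tend to zero. Apply Theorem \ref{freeinv}.
\end{proof}

\begin{oss}
Theorem \ref{free} applies to the free Rademacher law, which is not universal for the semicircular limit \cite{DN}. Proposition \ref{third} holds with the same proof for the Chebyshev sums of \cite{Simone}, because the surviving partition always pairs position $l$ with position $d+1-l$.
\end{oss}

\paragraph{Concluding remarks}
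Two cases remain open. We do not know whether two-point laws are universal for the Gamma limit at even orders $d\geq4$ without condition (d). Example \ref{twopoint} shows that Theorem \ref{edge} is not available for them. By Proposition \ref{rigid}, a counterexample would need a limit whose discrete part has infinitely many terms and violates \eqref{light}. In the free setting, our argument does not cover free Poisson limits of parameter larger than one.

\section{Proofs}

\subsection{Auxiliary statements}\label{aux}

The following lemma is known. The closure of Gaussian polynomials under convergence in law is due to \cite{HMP}. The weighted form, and its proof through the orthogonal complement of products, are in \cite[Theorem 2.8]{Assaad}. We include a short version of that argument.

\begin{lemma}\label{gauss}
For $\iota$ in a countable set, let $\{\Phi_{N,\iota}\}_N$ be an $L^2$-bounded sequence in the Wiener chaos of order $k_\iota\leq d$. Along a subsequence, $\{\Phi_{N,\iota}\}_\iota$ converges in finite-dimensional distributions, and with its second moments, to a family $\{W_\iota\}_\iota$ with $W_\iota\in\W_{k_\iota}$, for some weighted Gaussian family.
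\end{lemma}

\begin{proof}
Pass to a subsequence along which the finite-dimensional distributions converge. Second moments then converge by hypercontractivity. To identify the limit, we take all limits below along a free ultrafilter.

Let $\mathcal V_k$ be the Hilbert space of bounded sequences in the $k$-th chaos, with the limiting inner product, modulo null sequences. The Wick product $I_p(g)\diamond I_q(h)=I_{p+q}(g\widetilde\otimes h)$ is a bounded bilinear map from $\mathcal V_p\times\mathcal V_q$ to $\mathcal V_{p+q}$. Let $\mathcal E_k$ be the orthogonal complement in $\mathcal V_k$ of all the products $\mathcal V_r\diamond\mathcal V_{k-r}$ with $0<r<k$.

By induction, $\mathcal V_k$ is the closed span of the Wick products of elements of $\mathcal E_1,\dots,\mathcal E_k$ of total order $k$. Hence there is a countable orthonormal family $e_a\in\mathcal E_{w_a}$ such that each sequence $\{\Phi_{N,\iota}\}_N$ lies in the closed span of the Wick monomials $e^{\diamond\n}$ with $w(\n)=k_\iota$.

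Write $e_a=\{I_{w_a}(g_{a,N})\}_N$ and let $0<r<w_a$. Regard $g_{a,N}$ as a bilinear form on tensors of orders $r$ and $w_a-r$. Its operator norm tends to zero, by the definition of $\mathcal E_{w_a}$. Therefore
\begin{equation}\label{contr}
\|g_{a,N}\otimes_rh_N\|\to0\quad\text{for every bounded sequence of tensors }h_N\text{ of a fixed order at least }r.
\end{equation}
By Theorem \ref{fourth}, $\{e_a\}_a$ converges in law to a family $\G$ of independent standard Gaussians.

Expand an ordinary product $e_{a_1}\cdots e_{a_m}$ by the diagram formula (see \cite{Janson}). By \eqref{contr}, a diagram is negligible in $L^2$ unless any two factors that it joins are completely contracted with each other. In the limit, the product is therefore the sum, over all partial pairings of equal indices, of the Wick product of the unpaired factors. The same relations link ordinary and Wick products of the $G_a$. By induction on $m$, $e^{\diamond\n}-H_\n(\{e_a\})\to0$ in $L^2$.

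Since all moments converge, the map $e^{\diamond\n}\mapsto H_\n(\G)$ extends to a linear isometry. Let $W_\iota$ be the image of $\{\Phi_{N,\iota}\}_N$. Approximation by finite linear combinations identifies the limit law with that of $\{W_\iota\}_\iota$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{repr}]
For each $N$, relabel the variables so that the influences are nonincreasing. Then $\tau_N=\Inf_1(f_N)$ and $\Inf_i(f_N)\leq d\|f_N\|^2/i$.

The subsets of $\mathbb N$ of size at most $d$ form a countable compact subset of $\{0,1\}^{\mathbb N}$. Along a subsequence, the measures $\pi_N=\sum_Sf_N(S)^2\delta_S$ converge weakly on this space to a measure $\pi$. In particular $\tau_N\to\pi\{S:1\in S\}$, and $\|f_N\|^2$ tends to the total mass of $\pi$.

Denote by a superscript $K$ the image of a measure under $S\mapsto S\cap[K]$. In total variation, $\pi_N^K\to\pi^K$ for fixed $K$, and $\pi^K\to\pi$ as $K\to\infty$. So there are integers $K_N\to\infty$ with $\pi_N^{K_N}\to\pi$ in total variation. Write
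$$Q_N(\X)=\sum_SX_S\,Q_{N,S}(\X),\qquad Q_{N,S}(\X)=\sum_{T:\ T\cap[K_N]=S}f_N(T)X_{T\setminus S}.$$
Each $Q_{N,S}$ is a homogeneous sum of degree $d-|S|$ in the variables of index larger than $K_N$. Its influences are at most $d\|f_N\|^2/K_N$, and $\E Q_{N,S}^2=\pi_N^{K_N}\{S\}$. By Lemma \ref{gauss} and Theorem \ref{invariance}, along a further subsequence $\{Q_{N,S}(\X)\}_S$ converges in finite-dimensional distributions to a family $\{W_S\}_S$, with $W_S\in\W_{d-|S|}$ and $\E W_S^2=\pi\{S\}$. Take this family independent of $\X$.

Fix $K$. For large $N$, the $Q_{N,S}$ are independent of $X_1,\dots,X_K$. Hence
$$\sum_{S\subset[K]}X_SQ_{N,S}(\X)\law\sum_{S\subset[K]}X_SW_S .$$
By orthogonality, the second moment of the omitted terms tends to $\pi\{S:S\not\subset[K]\}$, which is small for large $K$. Thus $Q_N(\X)\law P$. Finally, $b_S=\lim_Nf_N(S)$ when $|S|=d$.
\end{proof}

\subsection{Proof of Theorem \ref{edge}}\label{edgeproof}

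Let $x_-<x_+$ be the endpoints of the support of $X$. Since the support contains a third point, there is $\eta>0$ such that the interval $I=[x_-+\eta,x_+-\eta]$ has probability $\theta>0$. Put
$$\xi_i=\mathbf 1_{\{X_i\in I\}},\qquad Z=\sum_{|S|=d}b_S^2\,\xi_S,\qquad\ell=\E R .$$
The constants below do not depend on $p$ or $\eps$.

\medskip\noindent\emph{Step 1: a pointwise lower bound.} We claim that
\begin{equation}\label{pointwise}
R\geq(\eta/3)^d\sqrt Z\quad\text{a.s.}
\end{equation}
The variable $R_n=\sum_{S\subset[n]}W_SX_S$ is a conditional expectation of $R$, so it is nonnegative. For almost every value of the coefficients, the polynomial $r(x)=\sum_{S\subset[n]}W_Sx_S$ is then nonnegative on the $n$-th power of the support, by continuity. It is affine in each coordinate, so it is nonnegative on the whole box $[x_-,x_+]^n$.

Fix $x$ in this box. For independent Rademacher signs $\omega_1,\dots,\omega_n$, let
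$$h(\omega)=r\big(x_1+\eta\,\mathbf 1_I(x_1)\,\omega_1,\dots,x_n+\eta\,\mathbf 1_I(x_n)\,\omega_n\big).$$
The argument stays in the box. Thus $h\geq0$ and $\|h\|_1=\E_\omega h=r(x)$. For $|S|=d$, the coefficient of $\omega_S$ in $h$ is $\eta^db_S\prod_{i\in S}\mathbf 1_I(x_i)$. By Theorem \ref{moments}(i),
$$\eta^d\Big(\sum_{S\subset[n],\,|S|=d}b_S^2\prod_{i\in S}\mathbf 1_I(x_i)\Big)^{1/2}\leq\|h\|_2\leq3^d\,r(x).$$
Take $x=(X_1,\dots,X_n)$ and let $n\to\infty$. Martingale convergence gives \eqref{pointwise}.

Combining \eqref{smallball} and \eqref{pointwise}, for all sufficiently small $\eps>0$,
\begin{equation}\label{Zsmall}
\Prob(Z\leq\eps)\geq c\big((\eta/3)^d\sqrt\eps\big)^\alpha\geq\eps^\alpha .
\end{equation}

\medskip\noindent\emph{Step 2: a few variables meet almost all the monomials.} Conclusions of this type are familiar from polynomial Littlewood--Offord theory \cite{CTV,MNV}. Here the positivity of the terms of $Z$ gives a set of polylogarithmic size. For a finite set $J\subset\mathbb N$, let
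$$v(J)=\sum_{S\cap J=\emptyset}b_S^2,\qquad v_i(J)=\sum_{S\cap J=\emptyset,\ S\ni i}b_S^2,\qquad Z_J=\sum_{S\cap J=\emptyset}b_S^2\,\xi_S\leq Z,$$
where all the sums are over $|S|=d$. We claim that, for small $\eps$, there is $J$ with
\begin{equation}\label{cover}
|J|\leq C\log^2(1/\eps)\qquad\text{and}\qquad v(J)\leq2\theta^{-d}\eps .
\end{equation}
We have $\E Z_J=\theta^dv(J)$ and $\sum_iv_i(J)=d\,v(J)$. Changing $\xi_i$ changes $Z_J$ by at most $v_i(J)$. If $\theta^dv(J)>2\eps$, then \eqref{Zsmall} and Theorem \ref{mcd} give
$$\eps^\alpha\leq\Prob\big(Z_J\leq\tfrac12\E Z_J\big)\leq\exp\Big(-\frac{\theta^{2d}v(J)^2}{2\sum_iv_i(J)^2}\Big)\leq\exp\Big(-\frac{\theta^{2d}\,v(J)}{2d\,\max_iv_i(J)}\Big).$$
So there is an index $i$ such that
$$v(J\cup\{i\})=v(J)-v_i(J)\leq\Big(1-\frac{\theta^{2d}}{2d\alpha\log(1/\eps)}\Big)v(J).$$
Start from $J=\emptyset$ and add such indices one at a time. After $\mathcal O(\log^2(1/\eps))$ steps we reach $\theta^dv(J)\leq2\eps$, which proves \eqref{cover}.

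\medskip\noindent\emph{Step 3: the upper tail.} By the assumptions on the coefficients, $\ell+B=\E[R\mid\X]\geq0$. Let $J$ be as in \eqref{cover}, and put $B^J=\sum_{S\cap J=\emptyset}b_SX_S$.

Fix the variables outside $J$. Then $\ell+B$ is a nonnegative multilinear polynomial $q$ of degree at most $d$ in $\{X_i\}_{i\in J}$, with mean $\ell+B^J$. It has at most $(1+|J|)^d$ coefficients. By the Cauchy--Schwarz inequality and Theorem \ref{moments}(i),
$$\|q\|_\infty\leq\|X\|_\infty^d(1+|J|)^{d/2}\|q\|_2\leq C(1+|J|)^{d/2}\|q\|_1 .$$
Since $\|q\|_1$ is the mean of $q$, we obtain
$$0\leq\ell+B\leq C(1+|J|)^{d/2}\,(\ell+B^J)\quad\text{a.s.}$$
Theorem \ref{moments}(i) also gives $\|B^J\|_p\leq Cp^{d/2}\sqrt{v(J)}\leq C'p^{d/2}\sqrt\eps$. For large $p$, choose $\eps=p^{-d}$. Then $\|B^J\|_p\leq C'$ and $|J|=\mathcal O(\log^2p)$, so $\|\ell+B\|_p=\mathcal O((\log p)^d)$. The last assertion of the theorem follows by expanding the exponential. \qed

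\subsection{Proof of Proposition \ref{rigid}}\label{rigidproof}

\noindent\emph{Step 1: reduction to a deterministic quadratic form.} For Gaussian inputs, the reduction to degree two also appears in \cite{Assaad}. Expand
$$P=\sum_\n c_\n(\X)H_\n(\G).$$
By \eqref{mixed}, $c_\n(\X)$ is a homogeneous series of degree $d-w(\n)$. It is therefore centered if $w(\n)<d$, constant if $w(\n)=d$, and zero if $w(\n)>d$.

For a finite set $A$ of Gaussian coordinates, let $P_A=\E[P\mid\X,\{G_a\}_{a\in A}]$. For fixed $\X$, this is a polynomial in finitely many Gaussian variables. By (G1) and Jensen's inequality, there is $t_0>0$ such that, almost surely,
$$\E[e^{t_0|P_A|}\mid\X]<\infty\qquad\text{and}\qquad\E[e^{-tP_A}\mid\X]<\infty\quad\text{for all integers }t\geq1.$$
A polynomial of degree at least three grows at least cubically, in absolute value, on an open cone. The first condition thus forces $P_A$ to have degree at most two. The second forces its quadratic part to be positive semidefinite. Since $A$ is arbitrary,
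$$P=\sum_{a,a'}M_{aa'}(G_aG_{a'}-\delta_{aa'})+\sum_aL_aG_a+B,$$
where $M$ and $L$ are functions of $\X$, and $M$ is almost surely symmetric and positive semidefinite.

If $2w_a\neq d$, then $M_{aa}$ is nonnegative and has mean zero. It therefore vanishes, and so does the whole row of index $a$. The remaining entries have $w_a=w_{a'}=d/2$ and are constants. Hence $M$ is a deterministic Hilbert--Schmidt matrix, and $M=0$ if $d$ is odd. After an orthogonal change of the Gaussian coordinates,
\begin{equation}\label{normalform}
P=\sum_am_a(G_a^2-1)+\sum_aL_aG_a+B,
\end{equation}
with constants $m_a\geq0$ such that $\sum_am_a^2<\infty$. The $L_a$ are functions of $\X$, and $|L|^2=\sum_aL_a^2$ is integrable.

\medskip\noindent\emph{Step 2: the Laplace transform.} Let $m_*=\max_am_a$, with $m_*=0$ if $M=0$. For $2tm_*<1$, integrating out the Gaussian variables gives
\begin{equation}\label{laplace}
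\E e^{tP}=\Psi(t)\prod_a\psi(tm_a),\qquad\Psi(t)=\E\exp\Big(tB+\frac{t^2}2\sum_a\frac{L_a^2}{1-2tm_a}\Big).
\end{equation}
The passage from finitely to infinitely many coordinates is justified by Jensen's inequality and Fatou's lemma.

By (G1), $\Psi(-t)<\infty$ for all $t>0$. The Cauchy--Schwarz inequality and \eqref{light} give
$$\E\exp\Big(\frac{t^2|L|^2}{4(1+2tm_*)}\Big)\leq\Psi(-t)^{1/2}\big(\E e^{tB}\big)^{1/2}<\infty .$$
Letting $t\to\infty$, we see that $|L|^2$ has exponential moments of every order. So \eqref{laplace} is finite whenever $2tm_*<1$. If $2tm_*>1$, then $\E e^{tP}=\infty$, as one sees by conditioning on $\X$ and on a coordinate with $m_a=m_*$. Comparison with (G1) shows that $m_*=\lambda_1$. In particular $M\neq0$, so $d$ is even.

\medskip\noindent\emph{Step 3: removing the largest eigenvalue.} The set $A_1=\{a:m_a=\lambda_1\}$ is finite, and the other $m_a$ stay below a constant smaller than $\lambda_1$. Since $\E B=0$, Jensen's inequality gives
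$$\Psi(t)\geq\exp\Big(\frac{t^2}{2(1-2t\lambda_1)}\sum_{a\in A_1}\E L_a^2\Big).$$
By (G1), $\E e^{tP}$ grows only like a power of $(1-2t\lambda_1)^{-1}$. Hence $L_a=0$ for $a\in A_1$.

It follows that $\Psi(t)$ and $\prod_{a\notin A_1}\psi(tm_a)$ stay between $1$ and a finite constant for $0\leq t<1/(2\lambda_1)$. Comparing the exponents in \eqref{laplace} and (G1), we find $|A_1|=\nu_1$.

The variable $P_1=P-\lambda_1\sum_{a\in A_1}(G_a^2-1)$ is independent of $\{G_a\}_{a\in A_1}$. Dividing Laplace transforms near the origin shows that it has the law of $\sum_{j\geq2}\lambda_jF_j(\nu_j)$. It is again of the form \eqref{normalform}, with the same $B$ and $|L|$. We can therefore repeat Steps 2 and 3 as long as terms remain. Every $\nu_j$ is an integer, and after $k$ rounds
$$\E B^2+\E|L|^2\leq\E P_k^2=2\sum_{j>k}\lambda_j^2\nu_j .$$
The right-hand side reaches zero if $F$ is finite, and tends to zero otherwise. Thus $B=0$ and $L=0$. Consequently $P$ is a function of $\G$ alone, and $W_S=\E[PX_S\mid\G]=0$ for every $S\neq\emptyset$. \qed

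\appendix
\section{Appendix}

\begin{teo}[\cite{MOO,Rotar}]\label{invariance}
Let $\mathbf Q_N$ be a vector of $n$ homogeneous sums of fixed degrees, with bounded variances and maximal influences tending to zero. For standardized $X,Y$ and every $t\in\mathbb R^n$,
$$\E e^{i\langle t,\mathbf Q_N(\X)\rangle}-\E e^{i\langle t,\mathbf Q_N(\Y)\rangle}\longrightarrow0 .$$
\end{teo}

For inputs with a finite third moment, this is the invariance principle of \cite{MOO} applied to $\langle t,\mathbf Q_N\rangle$. The general case follows by truncation. Choose a bounded standardized function $X'$ of $X$ with $\rho=\E XX'$ close to $1$. For a kernel $f$ of degree $k$, one has $\E(Q(\X)-Q(\X'))^2=2(1-\rho^k)\|f\|^2$.

\begin{teo}\label{moments}
Let $X$ be standardized, and let $h=\sum_{|S|\leq d}h_SX_S$ with square summable real coefficients.
\begin{itemize}
\item[(i)] (Hypercontractivity; see \cite{MOO}.) If $X$ is bounded, then $\|h\|_p\leq Cp^{d/2}\|h\|_2$ for $p\geq2$, and $\|h\|_2\leq C\|h\|_1$. The constant depends only on $d$ and $\|X\|_\infty$. For Rademacher variables, $\|h\|_2\leq3^d\|h\|_1$.
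\item[(ii)] (Hanson--Wright inequality; see \cite{RV}.) If $\E e^{tX^2}<\infty$ for some $t>0$ and $h$ is homogeneous of degree two, then $\|h\|_p\leq Cp\,\|h\|_2$ for $p\geq2$. The constant depends only on the law of $X$.
\end{itemize}
\end{teo}

\begin{teo}[\cite{McD}]\label{mcd}
Let $Z$ be a function of finitely many independent variables, which changes by at most $c_i$ when only the $i$-th variable changes. Then $\Prob(Z\leq\E Z-u)\leq\exp(-2u^2/\sum_ic_i^2)$ for $u>0$. The bound passes to uniform limits of such functions with common constants $c_i$.
\end{teo}

\begin{teo}[\cite{NuP,PT}]\label{fourth}
Consider finitely many sequences of multiple Wiener integrals $I_{w_a}(g_{a,N})$, whose covariance matrix tends to the identity. If $\|g_{a,N}\otimes_rg_{a,N}\|\to0$ for all $a$ and all $0<r<w_a$, then they converge jointly in law to independent standard Gaussian variables.
\end{teo}

\begin{teo}[{\cite[Theorem 3.2]{Simone}}]\label{freeinv}
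In the setting of Section \ref{freesec}, let each of $\X$ and $\Y$ be a sequence of freely independent, identically distributed, standardized variables. Every fixed joint moment of $\{Q(f_N^{(j)};\X)\}_{j\leq n}$ differs from the corresponding moment of $\{Q(f_N^{(j)};\Y)\}_{j\leq n}$ by $\mathcal O\big(\max_{i,j}\Inf_i(f_N^{(j)})^{1/2}\big)$.
\end{teo}

\begin{thebibliography}{99}
\small
\bibitem{Assaad} O. J. Assaad. Weak limits of multiple Wiener integrals: representation, extraction, and realization. arXiv:2608.12492.
\bibitem{BDMM} B. B. Bhattacharya, S. Das, S. Mukherjee, S. Mukherjee. Fluctuations of quadratic chaos. arXiv:2203.02850.
\bibitem{CTV} K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135 (2006).
\bibitem{DN} A. Deya, I. Nourdin. Invariance principles for homogeneous sums of free random variables. \emph{Bernoulli} 20 (2014).
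\bibitem{DP} C. D\"obler, G. Peccati. The Gamma Stein equation and noncentral de Jong theorems. \emph{Bernoulli} 24 (2018).
\bibitem{FT} T. Fissler, C. Th\"ale. A four moments theorem for Gamma limits on a Poisson chaos. arXiv:1502.01568.
\bibitem{HMP} R. Herry, D. Malicet, G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{MNV} R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. \emph{Theory Comput.} 12 (2016).
\bibitem{MZ} D. Milesis, G. Zheng. Gamma approximation and Poisson--Gaussian invariance principle on Poisson chaos. arXiv:2609.02136.
\bibitem{MOO} E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171 (2010).
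\bibitem{NS} A. Nica, R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{NPPS1} I. Nourdin, G. Peccati, G. Poly, R. Simone. Classical and free fourth moment theorems: universality and thresholds. arXiv:1407.6216.
\bibitem{NPPS2} I. Nourdin, G. Peccati, G. Poly, R. Simone. Multidimensional limit theorems for homogeneous sums: a general transfer principle. arXiv:1506.07829.
\bibitem{NPR} I. Nourdin, G. Peccati, G. Reinert. Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{Ann. Probab.} 38 (2010).
\bibitem{NuP} D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33 (2005).
\bibitem{PT} G. Peccati, C. A. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es} XXXVIII (2005).
\bibitem{Pinelis} I. Pinelis. The exp-normal distribution is infinitely divisible. Preprint, 2018.
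\bibitem{Rotar} V. I. Rotar'. Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9 (1979).
\bibitem{RV} M. Rudelson, R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{Simone} R. Simone. Universality of free homogeneous sums in every dimension. arXiv:1401.1423.
\bibitem{Thesis} R. Simone. Universality and Fourth Moment Theorem for homogeneous sums. Orthogonal polynomials and apolarity. arXiv:1705.03294.
\end{thebibliography}

\end{document}
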